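# *How Far Can a Prompt Reach?* A Two-Sided Control Theorem for Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompts act on a language model through self-attention. The Self-Attention Control Theorem of Bhargava et al. gives a sufficient condition, checked one output row at a time, for a target to be unreachable with $k$ norm-bounded prompt tokens. We determine the reachable set from both sides, for all rows at once and for any number of heads. It lies in an explicit convex set defined by linear inequalities between outputs and attention entropies. If the queries are separated and $k$ is at least their number, then every point of a copy of this set, shrunk by a factor $1-\eta$, is exactly reachable. The loss $\eta$ does not depend on $k$, and is $\tilde O(d^{-1/2})$ under the usual scaling in dimension $d$. For a single row we find the exact minimal prompt length, which implies the earlier theorem. We also show that a head with an invertible value matrix reaches at most a $1/m!$ fraction of the targets for $m$ tokens, however long the prompt, and that this fraction is sharp. Without a norm bound, linear programming decides whether a layer with distinct query directions is controllable.

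## 1 Introduction

Bhargava, Witkowski, Looi and Thomson [1] proposed studying prompting as a control problem. In their attention model, $m$ tokens are imposed, and a controller prepends at most $k$ tokens of norm at most $M$. Their main theorem says that a target $Y=(y_1,\dots,y_m)$ is unreachable if, for some row $i$,

$$
\|\bar y_{i,\perp}\|>k\,\frac{e^{\alpha}}{g_i}\,\sigma_vM,
\qquad \alpha=\frac{\sigma_q\sigma_{\rm key}MM_x}{\sqrt{d_{\rm key}}}. \tag{1}
$$

Here $\bar y_i$ and $g_i$ are the output and the softmax denominator of row $i$ without a prompt, and $\bar y_{i,\perp}$ is the component of $\bar y_i$ orthogonal to $y_i$. The $\sigma$'s are the largest singular values of the weight matrices, and $M_x$ is the largest norm of an imposed token.

This leaves three questions open:

1. **A converse:** Condition (1) never shows that a target is reachable. Which targets are?
2. **Long prompts:** If $M_x\le M$, condition (1) excludes nothing once $k\ge m$ (Appendix B.2). What limits a longer prompt?
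3. **Interaction between rows:** All rows read the same prompt. When can individually reachable rows be reached together?

### 1.1 Contribution

Our main result, Theorem 4.3, addresses all three. It gives a convex set $L\mathcal C_k$ and a point $Lc$ in it such that the reachable set $\mathcal R^k$ satisfies

$$
(1-\eta)\,L\mathcal C_k+\eta\,Lc\ \subseteq\ \mathcal R^k\ \subseteq\ L\mathcal C_k .
$$

The outer inclusion holds for all weights and all $k$. The inner inclusion requires separated queries and one prompt token per query. For a single head the latter condition is $k\ge m$, the range in which (1) is silent. Neither this threshold nor the order of $\eta$ in $M$ can be improved (Section 5.2).

Theorem 4.5 replaces (1) by a necessary and sufficient condition for one row, valid for every $k$. Theorem 4.6 removes the norm bound and proves a trichotomy: one token per query reaches every target, or every target is reachable but some need exponentially long prompts, or an open half-space is unreachable. Appendix B.4 gives a less explicit converse that needs no separation of the queries.

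## 2 Related Work

**Control Theory for LLMs:** Soatto et al. [2] study controllability at the level of token sequences. Our starting point is [1], whose bound appears unchanged in the 2026 survey [3].

**Exact Results for One Query:** The closest later work is by Ataei [4]. For one fixed query, with keys varying independently in sets such as balls, it computes the exact maximum of any linear functional of the output. Applied to a prompt, this determines the convex hull of the reachable set of one row. Theorem 4.5 complements it with a membership test and the minimal length. Zhu and Zhu [5] reproduce the effect of a prompt on one query by modifying existing tokens. Corollary 5.1 shows that even exact row-by-row tests can overestimate the volume of the joint reachable set by a factor $m!$.

**Limits of Prompt Tuning:** Wang et al. [6] construct datasets that one layer cannot fit by prompting. Petrov et al. [7] observe that a prefix mixes the unprompted output with an average of prefix values, a decomposition we use for Theorem 4.5. Meyer et al. [9, 10] bound how many outputs a deep transformer can reach. Those counting bounds cover more architectures than ours, but do not identify the reachable targets. Assigning prompt tokens to query directions is an idea from the universality construction of [8], where the weights are chosen for the purpose.

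**Convexity of Log-Sum-Exp:** It is well known that attention is a gradient of log-sum-exp, and that separated patterns are retrieved with exponentially small error [11]. Gradients of convex functions are cyclically monotone [12]. Conversely, cyclically monotone data admit smooth interpolation under suitable conditions [13], and log-sum-exp functions approximate convex functions [14]. Our inequalities also have the form of envy-freeness with subsidies [15], with entropy as the subsidy. What we add is the link between entropy and prompt length, and a matching exact construction with the same length and norm budgets.

## 3 Control Theory for an Attention Layer

**Notation:** Tokens are column vectors in $\mathbb R^d$, norms are Euclidean, and $B$ is the closed ball of radius $M>0$ about the origin.

**Definition 3.1 (Attention System).** An attention system consists of imposed tokens $x_1,\dots,x_m\in\mathbb R^d$, queries $a_1,\dots,a_n\in\mathbb R^d$, and a linear map $L$ from $(\mathbb R^d)^n$ to a Euclidean space $\mathcal Y$, with $m,n\ge1$. Given a prompt $U$, possibly empty, let $\xi_1,\dots,\xi_{|U|+m}$ list its tokens and the imposed tokens. Put

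$$
Z_i=\sum_l e^{\langle a_i,\xi_l\rangle},\qquad
P_i(l)=\frac{e^{\langle a_i,\xi_l\rangle}}{Z_i},\qquad
z_i(U)=\sum_lP_i(l)\,\xi_l .
$$

The output is $Lz(U)$.

This covers three cases.

- **A single head**, the setting of [1]. Here $n=m$, $a_i=W_{\rm key}W_q^\top x_i/\sqrt{d_{\rm key}}$, and $Lz=(Vz_1,\dots,Vz_m)$ with $V=W_v^\top$.
- **An unmasked layer with $h$ heads.** There is one query for each head and position, so $n=hm$. The map $L$ applies the value and output matrices and sums over heads.
- **The last position of a causal layer with $h$ heads.** This position sees every token, and $n=h$.

**Definition 3.2 (Reachable Set).** The set $\mathcal R^k$ consists of the outputs of all prompts with at most $k$ tokens, each in $B$. We write $k^*(Y)$ for the least $k$ with $Y\in\mathcal R^k$, and $k^*(Y)=\infty$ if there is none.

## 4 The Two-Sided Control Theorem

### 4.1 Preliminaries

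Put

$$
g_i=\sum_{l=1}^m e^{\langle a_i,x_l\rangle},\qquad
\bar x_i=\frac1{g_i}\sum_{l=1}^m e^{\langle a_i,x_l\rangle}x_l,\qquad
A=M\max_i\|a_i\| .
$$

For a single head, $\bar y_i=V\bar x_i$ and $A\le\alpha$.

**Definition 4.1 (Entropy Body).** The set $\mathcal C_k$ consists of all $z\in B^n$ for which there are real numbers $H_1,\dots,H_n$ satisfying, for all $i$ and $j$,

$$
0\le H_i\le\log(k+m), \tag{2}
$$

$$
H_i+\langle a_i,z_i\rangle\ge\log g_i, \tag{3}
$$

$$
H_i+\langle a_i,z_i\rangle\ge H_j+\langle a_i,z_j\rangle. \tag{4}
$$

These inequalities are linear in $(z,H)$. Hence $\mathcal C_k$ is compact and convex, and membership in $L\mathcal C_k$ is a second-order cone feasibility problem with $O(n^2)$ inequalities, whatever the value of $k$.

**Definition 4.2 (Margin).** The margin is the largest logit gap with which $n$ admissible tokens can each attract one query:

$$
\Delta=\max_{v\in B^n}\ \min_i\Big(\langle a_i,v_i\rangle-\max\big\{\log g_i,\ \max_{j\ne i}\langle a_i,v_j\rangle\big\}\Big).
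$$

For $n=1$ the terms with $j\ne i$ are omitted. If the queries are nonzero with pairwise angles $\vartheta_{ij}$, the choice $v_i=Ma_i/\|a_i\|$ gives

$$
\Delta\ \ge\ \min\Big\{\min_i\big(M\|a_i\|-\log g_i\big),\ \min_{i\ne j}M\|a_i\|(1-\cos\vartheta_{ij})\Big\}. \tag{5}
$$

### 4.2 The theorem and its motivation

Among all distributions on the tokens, softmax maximizes entropy plus expected logit. Query $i$ could have used the distribution of query $j$, or the distribution it uses without a prompt. Inequalities (4) and (3) say that neither alternative scores higher. Prompt length enters only through the entropy bound (2). The theorem says that for separated queries these are almost the only obstructions.

**Theorem 4.3 (Two-Sided Control Theorem, proved in Appendix B.1).** *Consider an attention system with $M_x\le M$.*

*(a) For every $k\ge0$, we have $\mathcal R^k\subseteq L\mathcal C_k$.*

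*(b) Suppose that $\Delta>0$ and*

$$
\eta:=\frac2\Delta\log\big(3+8n(2n+m)A\big)\le1 .
$$

*Then there is a point $c\in\mathcal C_0$ such that, for every $k\ge n$,*

$$
(1-\eta)\,L\mathcal C_k+\eta\,Lc\ \subseteq\ \mathcal R^k .
$$

*Every target on the left is reached exactly by a prompt with at most $n$ distinct tokens.*

**Remark 4.4.** Fix a system whose queries are nonzero and have distinct directions. By (5), $\eta=O(\log M/M)$ as $M\to\infty$. Alternatively, take the usual scaling, with $M=\sqrt d$ and query norms between two positive constants. If the angles are bounded below and $\max_i\log g_i=o(\sqrt d)$, then $\eta=O(\log(nmd)/\sqrt d)$. Both estimates are uniform in $k$ and $L$.

**Proof Summary:** For (a), take $H_i$ to be the entropy of $P_i$. For (b), start from $z\in\mathcal C_k$ and give query $i$ a block of about $e^{(1-\eta)H_i}$ identical tokens near $z_i$. By (3) and (4), this block roughly matches or exceeds every competitor for the attention of query $i$. Moving the tokens a fraction $\eta$ toward a configuration of margin $\Delta$ creates a logit advantage of order $\eta\Delta$. This pays for rounding the block sizes and fitting them into $k$ positions. Brouwer's theorem then removes the remaining error.

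**Discussion of Theorem 4.3:** Under (b), the width of $\mathcal R^k$ in every direction is between $1-\eta$ and $1$ times that of $L\mathcal C_k$. For a single head, every target in $L\mathcal C_k$ is within $2\eta\sigma_vM$, in each row, of a reachable target.

The constraints also give explicit lower bounds on prompt length. If $z=z(U)$, chaining them along any sequence of queries $i_0,\dots,i_s$ gives

$$
\log(|U|+m)\ \ge\ \max\{0,\ \log g_{i_0}-\langle a_{i_0},z_{i_0}\rangle\}+\sum_{t=1}^s\langle a_{i_t},\,z_{i_{t-1}}-z_{i_t}\rangle .
$$

So when each query in a chain prefers the previous query's target to its own, the costs in prompt length multiply.

### 4.3 The exact threshold for one row

Consider a single head. For $y\ne\bar y_i$ define

$$
\Gamma_i(y)=\max\big\{s\,e^{\langle a_i,u\rangle}:\ s\ge0,\ u\in B,\ Vu=y+s(y-\bar y_i)\big\},
$$

with value $0$ if the constraints are infeasible. The feasible set is compact and convex, and the logarithm of the objective is concave.

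**Theorem 4.5 (Exact Row Threshold, proved in Appendix B.2).** *If a prompt of at most $k$ tokens in $B$ makes row $i$ equal to $y\ne\bar y_i$, then*

$$
k\,\Gamma_i(y)\ge g_i. \tag{6}
$$

*If $M_x\le M$, the converse holds, and $k$ copies of one token suffice. The minimal length for that row is then $\lceil g_i/\Gamma_i(y)\rceil$, read as $\infty$ when $\Gamma_i(y)=0$.*

Condition (1) implies that (6) fails (Appendix B.2), so this contains the theorem of [1].

### 4.4 Controllability without a norm bound

Now allow arbitrary prompt tokens in $\mathbb R^d$, and define $k^*$ accordingly. Consider the polyhedral cones

$$
\mathcal K_\infty=\{z:\ (4)\text{ holds for some }H\in\mathbb R^n\},
$$

$$
\mathcal K_0=\{z:\ \langle a_i,z_i\rangle\ge0\text{ and }\langle a_i,z_i\rangle\ge\langle a_i,z_j\rangle\text{ for all }i,j\}\subseteq\mathcal K_\infty .
$$

**Theorem 4.6 (Controllability Trichotomy, proved in Appendix B.3).** *Suppose that the queries are nonzero and have distinct directions.*

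1. *If $L\mathcal K_0=\mathcal Y$, then $k^*(Y)\le n$ for every $Y$.*
2. *If $L\mathcal K_0\ne\mathcal Y=L\mathcal K_\infty$, there are $\lambda\ne0$ and $C$ such that, for every $Y$,*
$$
e^{\langle\lambda,Y\rangle-1}-m\ \le\ k^*(Y)\ \le\ e^{C(1+\|Y\|)} .
$$
3. *If $L\mathcal K_\infty\ne\mathcal Y$, there is $\lambda\ne0$ such that no $Y$ with $\langle\lambda,Y\rangle>0$ is reachable.*

Thus every output is reachable from the given state if and only if $L\mathcal K_\infty=\mathcal Y$. A convex cone equals $\mathcal Y$ exactly when it contains each basis vector and its negative, so linear programming decides which case holds.

## 5 Examples

### 5.1 Reordering the rows of a target

**Corollary 5.1.** *Consider a single head with $V$ invertible.*

*(a) Among the $m!$ orderings of $m$ distinct target rows, at most one is reachable, even with prompts of arbitrary length and norm.*

*(b) Let $M_x\le M$, and let $f_k$ be the fraction of the volume of $(VB)^m$ occupied by $\mathcal R^k$. Then $f_k\le1/m!$ for all $k$. Under the hypotheses of Theorem 4.3(b), $\lim_k f_k\ge(1-\eta)^{md}/m!$.*

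*Proof.* Suppose $z=z(U)$ has distinct entries. Then (4) is strict for $i\ne j$, by Lemma B.1. Summing with $j=\pi(i)$ gives $\sum_i\langle a_i,z_i\rangle>\sum_i\langle a_i,z_{\pi(i)}\rangle$ for every permutation $\pi\ne\mathrm{id}$. Only one ordering can be the strict maximizer. This proves (a), and the upper bound in (b) follows by symmetry.

Conversely, reorder any $z\in B^m$ to maximize $\sum_i\langle a_i,z_i\rangle$. The weights $w_{ji}=\langle a_i,z_j-z_i\rangle$ then have no positive cycle, so $z\in\mathcal C_k$ for large $k$ by Fact A.2. Hence the increasing union of the $\mathcal C_k$ fills at least $1/m!$ of $B^m$. The shrinking in Theorem 4.3(b) multiplies volume by $(1-\eta)^{md}$. ∎

By Remark 4.4 the constant $1/m!$ is sharp. In contrast, Theorem 4.5 shows that each row alone can reach every interior point of $VB$ with a long enough prompt.

### 5.2 Sharpness of Theorem 4.3

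**The condition $k\ge n$:** Take a single head with $V$ invertible, $\Delta>0$ and $\eta<1$. By (8) below, $\mathcal C_0$ contains a neighbourhood of $c$, so the shrunken set has positive volume. For $k<n$, the set $\mathcal R^k$ is a finite union of smooth images of sets of dimension at most $kd<nd$. It has volume zero, so the inner inclusion fails.

**The order of $\eta$:** Take $d=m=n=1$, with $x_1$ and all weights equal to $1$. Let $M\ge3$, $k=\lfloor e^M\rfloor$ and $\ell=\log(k+1)\in(M,M+1]$. Then $g_1=e$, $\Delta=M-1$ and $\mathcal C_k=[1-\ell,M]$. For $\tau>0$,

$$
\Gamma_1(1-\tau)\le\max_{s\ge0}s\,e^{1-\tau-s\tau}=e^{-\tau}/\tau .
$$

By (6), reaching $1-\tau$ requires $\tau+\log\tau\le\ell-1$. This forces $\tau\le\ell-\log\ell$, since $\log(1-\log\ell/\ell)>-1$.

So the left endpoint of $\mathcal C_k$ is at distance at least $\log M$ from $\mathcal R^k$. Shrinking by a factor $1-\eta'$ toward a point of $B$ moves it by at most $2M\eta'$. Any valid $\eta'$ is therefore at least $\log M/(2M)$, while Theorem 4.3 gives $\eta=(2+o(1))\log M/M$.

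### 5.3 All three cases of the trichotomy occur

Take a single head whose queries satisfy the hypothesis of Theorem 4.6.

- If the columns of $W_{\rm key}$ and $W_v$ are jointly linearly independent, we can solve $W_{\rm key}^\top z_i=0$ and $Vz_i=y_i$ for any target. Then $z\in\mathcal K_0$, so case 1 holds.
- If $V$ is invertible and $m=1$, then $\mathcal K_0$ is a half-space and $\mathcal K_\infty=\mathbb R^d$, so case 2 holds.
- If $V$ is invertible and $m\ge2$, then $\langle a_1-a_2,z_1-z_2\rangle\ge0$ on $\mathcal K_\infty$, so case 3 holds.

## 6 Discussion

The threshold in (1) grows linearly with $k$, which suggests that a long enough prompt overcomes any imposed state. Theorem 4.3 gives a different picture. For separated queries and $k\ge n$, length matters only through $\log(k+m)$, up to the loss $\eta$. The constraints (4) between rows remain at every length.

The outer bounds also hold for prompts from a finite vocabulary in $B$. They hold at any attention layer of this form in a deep network, given the representations entering that layer. The inner bounds concern continuous prompts and one layer. The following problems remain open:

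- **Short Prompts:** What is the joint reachable set when $k<n$?
- **Masks and Positions:** Is there a comparable description for all positions of a causal layer, or with rotary encodings?
- **Depth:** How much of the entropy body of a later layer can be reached from the input of the network?

## Appendix A: Background

We use the following standard facts.

**Fact A.1 (Gibbs).** For distributions $P,Q$ on a finite set, with $P$ positive, $\mathrm{KL}(Q\|P)=\sum_l Q(l)\log\frac{Q(l)}{P(l)}\ge0$. Equality holds only if $Q=P$.

**Fact A.2 (Difference Constraints).** A finite system $H_i\ge H_j+w_{ji}$ has a solution if and only if no directed cycle has positive total weight. Adding a constant to all $H_i$ preserves solutions.

**Fact A.3 (Brouwer).** A continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.

**Fact A.4 (Separation and Farkas).** A convex cone other than the whole Euclidean space lies in a half-space $\langle\lambda,\cdot\rangle\le0$ with $\lambda\ne0$. A linear form that is nonpositive wherever the linear forms $\ell_1,\dots,\ell_s$ are all nonpositive is a nonnegative combination of them.

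## Appendix B: Theory of the Reachable Set

### B.1 Proof of Theorem 4.3

**Lemma B.1.** *Let $U$ be a prompt of at most $k$ tokens of any norm, and let $H_i$ be the entropy of $P_i$. Then $z=z(U)$ and $H$ satisfy (2)–(4). Inequality (4) is strict whenever $z_i\ne z_j$.*

*Proof.* Each $P_i$ is a distribution on at most $k+m$ points, which gives (2). Since $\log P_i(l)=\langle a_i,\xi_l\rangle-\log Z_i$,

$$
\mathrm{KL}(P_j\|P_i)=\log Z_i-H_j-\langle a_i,z_j\rangle .
$$

Taking $j=i$ gives $H_i+\langle a_i,z_i\rangle=\log Z_i\ge\log g_i$, which is (3). For general $j$, Fact A.1 gives (4). Equality forces $P_i=P_j$, and hence $z_i=z_j$. ∎

If all tokens lie in $B$, so do their averages $z_i$. This proves part (a). Part (b) uses the next lemma.

**Lemma B.2 (Exact Steering).** *Let $p_1,\dots,p_n\in\mathbb R^d$, let $r>0$, and let $N_1,\dots,N_n$ be positive integers. Put $\Omega=\{u\in(\mathbb R^d)^n:\|u_i-p_i\|\le r\text{ for all }i\}$. Let $\delta$ bound the diameter of the union of these $n$ balls and the imposed tokens. Suppose that for all $u\in\Omega$ and all $i$,*

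$$
g_i+\sum_{j\ne i}N_je^{\langle a_i,u_j\rangle}\ \le\ \frac r\delta\,N_ie^{\langle a_i,u_i\rangle}. \tag{7}
$$

*Then for some $u\in\Omega$, the prompt $U(u)$ consisting of $N_i$ copies of each $u_i$ satisfies $z(U(u))=p$.*

*Proof.* By (7), query $i$ places mass at most $r/\delta$ outside its own block. Every token is within $\delta$ of $u_i$, so $\|z_i(U(u))-u_i\|\le r$. The continuous map $u\mapsto p+u-z(U(u))$ therefore sends $\Omega$ to itself. At a fixed point, $z(U(u))=p$. ∎

*Proof of Theorem 4.3(b).*

**Step 1: the centre.** Since $\log g_i\ge\langle a_i,x_1\rangle\ge-A$, we have $0<\Delta\le2A$. Let $v^*$ attain the maximum in Definition 4.2, and put

$$
\rho=\frac{\Delta}{8A}\le\frac14,\qquad c=(1-\rho)v^* .
$$

Suppose $\|v_j-c_j\|\le\rho M$ for all $j$. Then $v_j\in B$ and $\|v_j-v_j^*\|\le2\rho M$. Each $\langle a_i,v_j\rangle$ thus differs from $\langle a_i,v^*_j\rangle$ by at most $2\rho A=\Delta/4$, so

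$$
\langle a_i,v_i\rangle\ \ge\ \frac\Delta2+\max\big\{\log g_i,\ \max_{j\ne i}\langle a_i,v_j\rangle\big\}. \tag{8}
$$

In particular every such $v$, including $c$, lies in $\mathcal C_0$, with $H=0$.

**Step 2: the block sizes.** Let $k\ge n$, and let $z\in\mathcal C_k$ with witnesses $H_i$. Put

$$
t_i=e^{(1-\eta)H_i}\in[1,k+m],\qquad
N_i=\min\{\lfloor t_i\rfloor,\lfloor k/n\rfloor\},\qquad \nu=2n+m .
$$

Then $N_i\ge1$ and $\sum_iN_i\le k$. We have $\lfloor t_i\rfloor\ge t_i/2$ and $k+m\le\nu\lfloor k/n\rfloor$, so

$$
t_i/\nu\le N_i\le t_i. \tag{9}
$$

**Step 3: each block dominates its query.** Put $p=(1-\eta)z+\eta c$ and $r=\eta\rho M$. Every $u\in\Omega$ has the form $(1-\eta)z+\eta v$ with $v$ as in Step 1. Hence $\Omega\subseteq B^n$, and we may take $\delta=2M$.

Write $T=\eta\Delta/2=\log(3+8n\nu A)\ge1$, and

$$
E_i=t_ie^{\langle a_i,u_i\rangle}
=\exp\big((1-\eta)(H_i+\langle a_i,z_i\rangle)+\eta\langle a_i,v_i\rangle\big).
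$$

For $j\ne i$, inequalities (9), (4) and (8) give

$$
N_je^{\langle a_i,u_j\rangle}
\le\exp\big((1-\eta)(H_j+\langle a_i,z_j\rangle)+\eta\langle a_i,v_j\rangle\big)\le e^{-T}E_i .
$$

Likewise, (3) and (8) give

$$
g_i=\exp\big((1-\eta)\log g_i+\eta\log g_i\big)\le e^{-T}E_i .
$$

By (9), $E_i\le\nu N_ie^{\langle a_i,u_i\rangle}$. The left side of (7) is therefore at most $n\nu e^{-T}N_ie^{\langle a_i,u_i\rangle}$. Finally,

$$
n\nu e^{-T}\le\frac1{8A}\le\frac T{8A}=\frac{\eta\rho}2=\frac r\delta .
$$

Lemma B.2 gives a prompt $U$ of at most $k$ tokens in $B$, at most $n$ of them distinct, with $z(U)=(1-\eta)z+\eta c$. Applying $L$ completes the proof. ∎

### B.2 Proof of Theorem 4.5 and comparison with (1)

We drop the row index.

**Necessity.** Suppose $u_1,\dots,u_q\in B$ reach $y$, with $q\le k$. Since $y\ne\bar y$, we have $q\ge1$. Put

$$
E=\sum_le^{\langle a,u_l\rangle},\qquad \pi_l=e^{\langle a,u_l\rangle}/E,\qquad u=\sum_l\pi_lu_l\in B .
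$$

Then $(g+E)y=g\bar y+EVu$, so $Vu=y+s(y-\bar y)$ with $s=g/E$. By Jensen's inequality,

$$
e^{-\langle a,u\rangle}\le\sum_l\pi_le^{-\langle a,u_l\rangle}=\frac qE .
$$

Hence $\Gamma(y)\ge se^{\langle a,u\rangle}\ge g/q\ge g/k$.

**Sufficiency.** Assume (6), and let $(s_1,u_1)$ attain $\Gamma(y)$. The pair $(s,u)=(-1,\bar x)$ also satisfies $Vu=y+s(y-\bar y)$, and $\bar x\in B$ because $M_x\le M$. The whole segment between the two pairs satisfies this equation, with $u\in B$.

Along the segment, $kse^{\langle a,u\rangle}$ passes from a negative value to a value at least $g$, so it equals $g$ at some point. There, with $E=ke^{\langle a,u\rangle}$, we have $EVu=Ey+g(y-\bar y)$. The prompt of $k$ copies of $u$ thus has output $(g\bar y+EVu)/(g+E)=y$. ∎

**Recovering the theorem of [1].** If (1) holds, then $\bar y_\perp\ne0$, so $y\ne\bar y$. Projecting $Vu=y+s(y-\bar y)$ orthogonally to $y$ gives $s\|\bar y_\perp\|\le\sigma_vM$. Since $\langle a,u\rangle\le\alpha$,

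$$
k\,\Gamma(y)\le\frac{ke^\alpha\sigma_vM}{\|\bar y_\perp\|}<g .
$$

**The range of (1).** If $M_x\le M$, then $g\le me^\alpha$ and $\|\bar y_\perp\|\le\sigma_vM$. So (1) can hold only when $k<m$.

### B.3 Proof of Theorem 4.6

Constants $C_1,C_2,\dots$ are positive and depend only on the system.

**Case 3.** By Lemma B.1, every reachable output lies in $L\mathcal K_\infty$. Apply Fact A.4.

**Upper bounds in cases 1 and 2.** Let $\hat a=(a_i/\|a_i\|)_i$. Choose $z^0\in\mathcal K_\infty$, with witnesses $H_i$, such that $Lz^0=-L\hat a$. In case 1, choose $z^0\in\mathcal K_0$ and $H=0$. In case 2, add a constant to $H$ so that $H_i\ge0$ and $H_i+\langle a_i,z_i^0\rangle\ge0$ for all $i$.

Put $w=z^0+\hat a$, so $Lw=0$. The queries are nonzero with distinct directions, so there is $\mu>0$ with

$$
H_i+\langle a_i,w_i\rangle\ \ge\ \mu+\max\big\{0,\ \max_{j\ne i}(H_j+\langle a_i,w_j\rangle)\big\}\quad\text{for all }i .
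$$

Fix a linear right inverse $L^+$ of $L$. For a target $Y$ and $t>0$, take

$$
p=L^+Y+tw,\qquad r=1,\qquad N_i=\lceil e^{tH_i}\rceil\le2e^{tH_i} .
$$

For $u\in\Omega$ we have $\|u_j-tw_j\|\le1+\|L^+Y\|$. The left side of (7), divided by $N_ie^{\langle a_i,u_i\rangle}$, is therefore at most $\exp(C_1(1+\|Y\|)-\mu t)$. We may take $\delta=C_2(1+\|Y\|+t)$.

So (7) holds for $t=C_3(1+\|Y\|)$ with $C_3$ large enough. Lemma B.2 reaches $Lp=Y$ with $\sum_iN_i$ tokens. This number is $n$ in case 1, and at most $e^{C(1+\|Y\|)}$ in case 2.

**Lower bound in case 2.** By Fact A.4 there are $\lambda\ne0$ and $\beta_{ij},\beta_i\ge0$ such that, for all $z$,

$$
\langle\lambda,Lz\rangle=\sum_{i\ne j}\beta_{ij}\langle a_i,z_j-z_i\rangle-\sum_i\beta_i\langle a_i,z_i\rangle .
$$

If $z=z(U)$ with $|U|\le k$, Lemma B.1 gives

$$
\langle a_i,z_j-z_i\rangle\le\log(k+m),\qquad -\langle a_i,z_i\rangle\le\log(k+m)-\log g_i .
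$$

Hence $\langle\lambda,Lz\rangle\le C_4(1+\log(k+m))$. Replace $\lambda$ by $\lambda/C_4$. ∎

### B.4 A converse without separation

Consider $n$ rows of a single head, with target $Y=(y_1,\dots,y_n)\in\mathbb R^D$. Define

$$
\phi_Y(u)=\big(e^{\langle a_i,u\rangle}(Vu-y_i)\big)_{i\le n},\qquad b=\big(g_i(y_i-\bar y_i)\big)_{i\le n},
$$

and, for $b'\in\mathbb R^D$,

$$
\kappa(b')=\sup\big\{\langle\lambda,b'\rangle:\ \langle\lambda,\phi_Y(u)\rangle\le1\text{ for all }u\in B\big\}.
$$

Clearing the softmax denominators, as [4] does for one query, shows that a prompt reaches $Y$ exactly when $\sum_l\phi_Y(u_l)=b$. The proof below passes from weighted to unweighted sums in the manner of Seymour and Zaslavsky [16].

**Theorem B.3.** *Let $M_x\le M$, with no assumption on the weights. Then $k^*(Y)\ge\kappa(b)$. The target $Y$ is an interior point of $\bigcup_k\mathcal R^k$ if and only if*

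$$
\max_{u\in B}\langle\lambda,\phi_Y(u)\rangle>0\quad\text{for every }\lambda\ne0. \tag{10}
$$

*In that case $k^*(Y)\le\kappa(b)+C$. The constant $C$ depends only on the $n$ queries, $V$, $M$ and $Y$, and not on the rest of the imposed context or its length.*

*Proof.* Pairing $\sum_l\phi_Y(u_l)=b$ with any $\lambda$ admissible in the definition of $\kappa$ gives the lower bound.

Assume (10). Then $0$ is interior to the compact set $S=\operatorname{conv}\phi_Y(B)$. So $\kappa$ is the gauge of $S$, and is finite and subadditive. By Carathéodory's theorem, any $b'$ is a nonnegative combination of $D+1$ points of $\phi_Y(B)$ with total weight $\kappa(b')$. Rounding the weights down gives a sum of at most $\kappa(b')$ points of $\phi_Y(B)$ that lies within $R=(D+1)\max_B\|\phi_Y\|$ of $b'$.

The directional derivatives of $\phi_Y$ at interior points of $B$ span $\mathbb R^D$. Otherwise $\langle\lambda,\phi_Y\rangle$ would be constant for some $\lambda\ne0$, contradicting (10) for $\lambda$ or $-\lambda$. Hence $(u_1,\dots,u_D)\mapsto\sum_l\phi_Y(u_l)$ has surjective derivative at some interior point of $B^D$, and its image contains a closed ball, with centre $b_0$ and radius $r_0>0$ say.

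Put $t=\lceil R/r_0\rceil$. Every point within $R$ of $tb_0$ is a sum of $tD$ points of $\phi_Y(B)$. Apply the rounding to $b'=b-tb_0$, and use $tD$ further points for the remainder. This gives

$$
k^*(Y)\le\kappa(b)+\kappa(-tb_0)+tD .
$$

Condition (10) is open in $Y$, by compactness of the unit sphere of $\lambda$'s. So $Y$ is an interior point of the reachable set.

Conversely, suppose (10) fails for some $\lambda\ne0$, and put $Y'=Y+\varepsilon\lambda$ with $\varepsilon>0$. For all $u\in B$,

$$
\langle\lambda,\phi_{Y'}(u)\rangle=\langle\lambda,\phi_Y(u)\rangle-\varepsilon\sum_ie^{\langle a_i,u\rangle}\|\lambda_i\|^2<0 .
$$

Reaching $Y'$ would require $\phi_{Y'}$ to sum to zero over the prompt and imposed tokens together. All of these lie in $B$, so this is impossible. Since $\varepsilon$ is arbitrary, $Y$ is not an interior point. ∎
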